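# How high can the search go: The largest convergent learning rate for shallow ReLU nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tholeti and Kalyani start a learning-rate search at $1/\alpha$, where $\alpha$ bounds the Hessian of the loss, and ask where such a search should end. We answer this for their ReLU network with $k$ neurons and $N$ sign-symmetric inputs that are whitened or have a dominant direction. On such data the largest Hessian eigenvalue is at least $\alpha/4$ everywhere, so linear stability predicts that rates above $8/\alpha$ fail. This prediction is wrong by a factor of order $N$. For every $k\ge3$, we construct teacher-labelled data on which the rate $(N-12k+8)/\alpha$ drives the loss monotonically and geometrically to zero, from a set of initial weights of positive measure. Conversely, every rate above $(2kN+8)/\alpha$ diverges almost surely, whatever the labels. For each fixed width $k\ge 3$, the largest convergent rate over such data is therefore $\Theta(N)/\alpha$.

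## I. Introduction

Neural networks are commonly trained by Gradient Descent (GD) with a learning rate found by trial. Grid search, random search and Bayesian methods all need an interval in which to look. For shallow networks, Tholeti and Kalyani [1] derive its lower end from the data. They compute a bound $\alpha$ on the Hessian, start at $1/\alpha$, and raise the rate while the loss keeps decreasing monotonically. They leave the upper end open [1, Sec. VI-C]. That end also determines how much any search can improve on $1/\alpha$.

The accepted answer comes from linear stability: the largest Hessian eigenvalue at a stable minimum is at most $2/\eta$, where $\eta$ is the learning rate [2]. For twice continuously differentiable losses and non-singular updates, sharper minima attract only a null set of initial weights [3]. Non-singularity has since been proved for ReLU networks at almost every rate [4]. The same criterion underlies theories of implicit bias and generalization [5], [6]. Non-differentiable minima are treated in [5], but under a strong notion of stability that constrains all nearby initial points. Beyond the threshold, GD is known to oscillate [7], to settle on cycles [8], or to move chaotically over the fine structure of the loss [9].

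### A. Motivation

A ReLU loss is piecewise quadratic, and its gradient jumps between pieces. A trajectory can change pieces infinitely often while approaching a limit. The results above do not say whether this can happen with positive probability when every piece is unstable, so they do not supply a valid upper end.

### B. Contributions

First, we derive an upper end that holds for all labels and accounts for every possible sequence of pieces (Theorem 1). Second, we show that the linear-stability value $8/\alpha$ rises by at most $4/\alpha$ for each activation boundary through the limit (Theorem 2). Third, we construct data showing that the linear dependence on $N$ is necessary (Theorem 3). To our knowledge, this is the first example in which GD on a ReLU network converges with positive probability although the largest Hessian eigenvalue exceeds $2/\eta$ everywhere by an arbitrarily large factor.

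Several ideas are borrowed. Confining an unstable system by quantized feedback is studied by Delchamps [10], and shrinking the quantizer to obtain convergence by Brockett and Liberzon [11]. The counting in Theorem 1 follows data-rate arguments in control [12]. Invariant cones [13] and growth lemmas [14] are standard in hyperbolic dynamics. The versions needed here are proved in full.

### C. Notation

The ReLU is $s(t)=\max(t,0)$. In $\mathbb R^k$, the all-ones vector is $\mathbf 1$, the standard basis is $e_1,\dots,e_k$, and $e_0=0$. Norms are Euclidean or spectral, $\otimes$ is the Kronecker product, and $\preceq$ is the positive semidefinite order. "Almost every" refers to Lebesgue measure.

## II. Definitions and Background

The network of [1] has weights $w=(w^1,\dots,w^k)\in\mathbb R^k\otimes\mathbb R^d$. Its output and loss are
$$f(x,w)=\sum_{j=1}^k s(x^Tw^j),\qquad l(w)=\frac1{2N}\sum_{i=1}^N\big(f(x_i,w)-y_i\big)^2 .$$
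Let $a_i(w)\in\mathbb R^k$ be the activation vector with entries $s'(x_i^Tw^j)$, where $s'(0)=1/2$. GD is the iteration
$$w_{t+1}=w_t-\frac\eta N\sum_i\big(f(x_i,w_t)-y_i\big)\,a_i(w_t)\otimes x_i .$$
On any set where the activation vectors are constant, this update is affine with linear part $I-\eta H(w)$, where
$$H(w)=\frac1N\sum_i a_i(w)a_i(w)^T\otimes x_ix_i^T .$$

We call the hyperplanes $x_i^Tw^j=0$ *kinks*. Off the kinks, $H$ is the Hessian. The choice of $s'(0)$ matters for at most finitely many rates: if all the finitely many matrices $I-\eta H$ are invertible, almost every trajectory avoids the kinks.

Let $\lambda_1$ be the largest eigenvalue of $\Sigma=\frac1N\sum_i x_ix_i^T$. The constant derived in [1, Sec. III-B] is
$$\alpha=k\lambda_1 .$$

Without an assumption on the inputs, there is no upper end in terms of $\alpha$, $k$ and $N$. An input that activates no neuron near a minimum can be lengthened at will, which increases $\alpha$ and leaves the nearby dynamics unchanged.

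**Definition 1.** A data set is *regular* if its inputs are nonzero pairs $\pm x_1,\dots,\pm x_{N/2}$ and every eigenvalue of $\Sigma$ either equals $\lambda_1$ or is at most $\lambda_1/2$. The labels are arbitrary.

All whitened sign-symmetric inputs, such as $\{\pm1\}^d$, are regular.

**Definition 2.** A rate is *convergent* for a data set if the iterates converge from a set of initial weights of positive measure. The gain $\Gamma(k,N)$ is the supremum of $\eta\alpha$ over regular data sets with at most $N$ samples, in any dimension, and their convergent rates.

Let $\Pi$ be the orthogonal projection onto $\{\mathbf 1\otimes x:\Sigma x=\lambda_1x\}$.

**Lemma 1.** For regular data and every $w$,
$$\tfrac\alpha4\,\Pi\preceq H(w)\preceq\tfrac\alpha4\,(I+\Pi).$$

*Proof.* The activation vector of $-x_i$ is $\mathbf 1-a_i$. With $\sigma_i=2a_i-\mathbf 1$, pairing the inputs gives
$$H(w)=\frac14\mathbf 1\mathbf 1^T\otimes\Sigma+\frac1{2N}\sum_{i\le N/2}\sigma_i\sigma_i^T\otimes x_ix_i^T. \tag{1}$$
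The first term gives the lower bound. Since $\sigma_i\sigma_i^T\preceq kI$, we also have $H\preceq\frac14(\mathbf 1\mathbf 1^T+kI)\otimes\Sigma$. This matrix equals $\alpha/2$ on the range of $\Pi$. Its other eigenvalues are $k\lambda/4$ with $\lambda\le\lambda_1$, or $k\lambda/2$ with $\lambda\le\lambda_1/2$, and so are at most $\alpha/4$. ∎

Thus every piece of the loss is linearly unstable once $\eta>8/\alpha$.

## III. Deriving an upper end for the search interval

A product of unstable matrices can be stable, so Lemma 1 does not by itself imply divergence. We first show that all the pieces expand a common cone. Define
$$Q(\xi)=\|\Pi\xi\|^2-\|(I-\Pi)\xi\|^2 .$$

**Lemma 2.** Let the data be regular and $\rho=\eta\alpha/4-1\ge1$. For all $w$ and $\xi$,
$$Q\big((I-\eta H(w))\xi\big)\ge\rho^2Q(\xi).$$

*Proof.* Put $c=\rho+1$ and $b=(\eta H-c\Pi)\xi$. By Lemma 1, $0\preceq\eta H-c\Pi\preceq cI$, so $b^T(c\xi-b)\ge0$. Split $\xi=(p,q)$ and $b=(b_1,b_2)$ along the range and kernel of $\Pi$. The image of $\xi$ is $\xi'=(-\rho p-b_1,\;q-b_2)$. Expanding gives
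$$Q(\xi')-\rho^2Q(\xi)=\frac{2\rho}{c}\,b^T(c\xi-b)+\Big(1+\frac{2\rho}c\Big)\|b_1\|^2+\frac{c-2}{c}\,\|cq-b_2\|^2 .$$
Every term on the right is nonnegative. ∎

### A. Arbitrary trajectories

**Theorem 1.** Let the data be regular, $\eta\alpha\ge8$ and $w_0\sim\mathcal N(0,\beta^2I)$. For every integer $T\ge0$ and every $B>0$,
$$\Pr\big[l(w_T)\le B\big]\le\frac4\beta\sqrt{\frac{B}{\pi\alpha}}\left(\frac{2kN+4}{\eta\alpha-4}\right)^{T}.$$
In particular, if $\eta\alpha>2kN+8$, then $l(w_t)\to\infty$ for almost every $w_0$.

*Proof.* Fix a unit vector $\xi_0$ in the range of $\Pi$, and let $w_0$ run along a line in direction $\xi_0$.

Along any segment, each of the $kN/2$ functions $x_i^Tw^j$ has at most one zero or vanishes identically. Hence, apart from finitely many points, the line splits into at most $(kN/2+1)^T$ intervals on which the activations of $w_0,\dots,w_{T-1}$ are constant. On each interval $w_T$ is affine. By Lemma 2, its slope $\xi_T$ satisfies $\|\Pi\xi_T\|\ge\rho^T$.

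Let $y_i^\pm$ be the labels of $\pm x_i$. Since $f(x,w)-f(-x,w)=x^T\sum_jw^j$,
$$l(w)\ge\frac1{4N}\sum_{i\le N/2}\Big(x_i^T\sum_jw^j-y_i^++y_i^-\Big)^2 .$$
The right side is a nonnegative quadratic with Hessian $\frac14\mathbf 1\mathbf 1^T\otimes\Sigma\succeq\frac\alpha4\Pi$. Evaluated at $w_T$, it has second derivative at least $\alpha\rho^{2T}/4$ on each interval. The part of an interval where $l(w_T)\le B$ therefore has length at most
$$4\sqrt{2B/\alpha}\;\rho^{-T}. \tag{2}$$
Multiply (2) by the number of intervals and by the bound $1/(\beta\sqrt{2\pi})$ on the conditional density along the line. Averaging over parallel lines proves the inequality. The last claim follows from the Borel–Cantelli lemma, applied for each integer $B$. ∎

### B. Convergent trajectories

Let $m(w)$ count the pairs $(i,j)$ with $i\le N/2$ and $x_i^Tw^j=0$.

**Theorem 2.** Let the data be regular and $\eta>0$. For almost every $w_0$, if $w_t\to w_\infty$, then
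$$\eta\alpha\le8+4\,m(w_\infty).$$

*Proof.* Fix $m$ with $\eta\alpha>8+4m$, so that $\rho>m+1$. Also fix a set of $m$ pairs, strict signs for all other pairs, and integers $t_0$ and $B$. Consider the initial weights whose iterates have those signs, and loss at most $B$, for all $t\ge t_0$.

Repeat the preceding count. From time $t_0$ on, the prescribed signs select a subinterval of each interval, and this is cut into at most $m+1$ pieces. By (2), the initial weights in question occupy length $O\big((m+1)^T\rho^{-T}\big)$ on each line, for every $T$. They therefore form a null set. Every trajectory that violates the theorem belongs to one of these countably many sets. ∎

The constant 8 is exact for even $k$. Take labels from a teacher that lies off the kinks and has its neurons in opposite pairs. At the teacher $\sigma_i\perp\mathbf 1$, so the two terms of (1) have orthogonal ranges and $\|H\|=\alpha/4$. Every $\eta<8/\alpha$ is then convergent.

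## IV. Constructing data on which rates of order $N/\alpha$ converge

**Theorem 3.** Let $k\ge3$ and $h\ge3$ be integers. There exist a regular data set of $N=2kh+12k-8$ samples in $\mathbb R^6$, labelled by a teacher of width $k$, and a number $\gamma>0$ with the following property. For every $\eta$ with
$$16\le\eta\alpha\le2kh, \tag{3}$$
we have $\eta\gamma<1$, and there is a set of initial weights of positive measure from which:

1. the iterates converge and the loss strictly decreases at every step;
2. $l(w_t)=O\big((1-\eta\gamma)^{2t}\big)$, whereas the rate $1/\alpha$ gives $l(w_t)=\Omega\big((1-\gamma/\alpha)^{2t}\big)$.

For high accuracy, the large rate thus saves a factor of at least $\eta\alpha$ in epochs asymptotically. Taking $h=\lfloor N/(2k)\rfloor-6$ and using Theorem 1 gives the main conclusion.

**Corollary 1.** For $k\ge3$ and $N\ge18k$,
$$N-14k\;\le\;\Gamma(k,N)\;\le\;2kN+8 .$$

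### A. Why can such a rate converge?

The map $u\mapsto-nu+\operatorname{round}(nu)$ is a GD step on a parabola interrupted by concave kinks. Its slope is $-n$ wherever it is defined, yet it maps into $[-\frac12,\frac12]$. About $n$ kinks therefore confine an instability of strength $n$.

For convergence, both the spacing of the kinks and the jumps across them must shrink. We split the neurons into two groups and pass a fan of kinks through the teacher weights of each. The spacing shrinks as a group approaches its teacher. The jumps are proportional to residuals, which are supplied by the slowly decaying error of the other group. The remaining difficulty is that neurons of one group must never fall on different sides of a kink.

### B. The data set

Group 1 consists of neurons $1,\dots,k-1$, and group 2 of neuron $k$. Their sizes are $k_1=k-1$ and $k_2=1$, and $\bar g=3-g$ denotes the group other than $g$. Let $\mathcal S\subset\mathbb R^k$ be the vectors that are constant on group 1, and let $\mathcal D=\mathcal S^\perp$. Define
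$$G_j=e_je_j^T+(\mathbf 1-e_j)(\mathbf 1-e_j)^T\quad(0\le j\le k),\qquad G=\sum_{j=1}^{k-1}G_j,$$
$$K=G\otimes\begin{pmatrix}1&0\\0&2\end{pmatrix}+\nu\,\mathbf 1\mathbf 1^T\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

**Lemma 3.** We have $G=2I$ on $\mathcal D$. For some $\nu>0$, the least eigenvalue $\mu$ of $K$ is simple and lies in $(0,1)$. Its unit eigenvector has the form $v=(v_1,\dots,v_1,v_2)$, with $v_1,v_2\in\mathbb R^2$ linearly independent.

The proof is in Appendix A. Fix such a $\nu$, and let $\tilde v_1,\tilde v_2$ be the basis dual to $v_1,v_2$. Let $\varepsilon>0$ be sufficiently small, and put $\delta=\sqrt\varepsilon$. In estimates involving $\varepsilon$ or $\delta$, the constants in $O(\cdot)$ depend only on $k$, $h$ and $\nu$.

**Teacher.** Write $\mathbb R^6=\mathbb R^3\times\mathbb R^3$. All labels are $f(x,w^*)$, where neuron $j$ in group $g$ has weights
$$w^{*j}=\big((\varepsilon,v_{\bar g}),\;\varepsilon^{-2}(1,j,j^2)\big).$$

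**Blocks.** Let $\zeta_j=(\frac12-j^2,\,2j,\,-1)$. For $x\in\mathbb R^3$, the block $(j,x)$ consists of the four inputs $(\pm x/\sqrt2,\;\pm\varepsilon\zeta_j)$. We use the following $3k-1$ blocks:

- $\big(k,\sqrt h\,(1,0,0)\big)$ and $\big(0,\sqrt{\nu\delta}\,(0,1,1)\big)$;
- $\big(j,\sqrt\delta\,(1,0,0)\big)$, $\big(j,\sqrt\delta\,(0,1,0)\big)$ and $\big(j,\sqrt{2\delta}\,(0,0,1)\big)$, for $1\le j<k$.

Since $\zeta_j^T(1,i,i^2)=\frac12-(i-j)^2$, the inputs containing $+\varepsilon\zeta_j$ have activation vector $e_j$ near $w^*$. The other two have $\mathbf 1-e_j$. The cross terms cancel, and the block contributes $G_j\otimes(xx^T\oplus2\varepsilon^2\zeta_j\zeta_j^T)$ to $NH$.

**Fans.** For $g=1,2$, put $n_g=k_gh-1$. For $1\le i\le n_g$, define
$$c_g=\frac{n_g/2+n_{\bar g}}{n_g+1},\qquad\theta_{g,i}=c_g-\frac12+\frac{i-1/2}{n_g},\qquad p_{g,i}=\big(1,\;-\varepsilon\tilde v_{\bar g}-\varepsilon^2\theta_{g,i}\tilde v_g\big)\in\mathbb R^3 .$$
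Fan $g$ consists of the inputs $\pm\sqrt{\varepsilon/k_{\bar g}}\,(p_{g,i},0)$. Note that
$$p_{g,i}^T(\varepsilon,v_{\bar g})=0,\qquad p_{g,i}^T(\varepsilon,v_g)=\varepsilon-\varepsilon^2\theta_{g,i}>0 .$$
At the teacher, group $g$ therefore lies on every kink of fan $g$. Group $\bar g$ is active on exactly the inputs of that fan with the plus sign.

There are $4(3k-1)+2(kh-2)=N$ inputs. The matrix $N\Sigma$ is $\operatorname{diag}(2h,0,\dots,0)$ plus a positive semidefinite matrix of norm $O(\delta)$. Hence the data are regular and $2kh\le N\alpha\le2kh+O(\delta)$. With $\vartheta=\eta/N$, condition (3) implies
$$\vartheta\le1,\qquad\vartheta h(k-1)\ge\tfrac{16}3-O(\delta). \tag{4}$$

### C. The dynamics near the teacher

Choose a ball about $w^*$, of radius $4r_*$, in which every preactivation that is nonzero at $w^*$ keeps its sign. In this ball the residual of $x_i$ is $(a_i(w)\otimes x_i)^T(w-w^*)$.

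Write $w-w^*=(\xi,z)$, separating the first and last three coordinates of each neuron. Then $NH=M(\xi)\oplus M_z$, and
$$2Nl=\xi^TM(\xi)\xi+z^TM_zz,\qquad \xi\mapsto(I-\vartheta M(\xi))\xi,\qquad z\mapsto(I-\vartheta M_z)z. \tag{5}$$
Here $M_z$ is a fixed nonzero positive semidefinite matrix of norm $O(\varepsilon^2)$, and
$$M(\xi)=\big[(hG_k+\delta G)\oplus\delta K\big]+F(\xi).$$
The matrix $hG_k+\delta G$ acts on the first coordinates of the neurons, and $\delta K$ on the next two. The fans contribute $F(\xi)$, which has norm $O(\varepsilon)$.

Suppose first that $\xi\in\mathcal S\otimes\mathbb R^3$, so that the neurons of group 1 have equal displacements. The activation vectors of the fan inputs then lie in $\mathcal S$, and the update preserves this subspace. Write the displacement of a neuron in group $g$ as
$$\xi^{(g)}=(u_g,\;rv_g+\omega_g),\qquad\omega=(\omega_1,\dots,\omega_1,\omega_2)\perp v .$$
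Define a convex set, with nonempty interior in the subspace, by
$$\mathcal C=\Big\{0<r<r_*,\quad\|\omega\|\le\varepsilon^2r,\quad|u_g-c_g\varepsilon^2r|\le\Big(\frac12+\frac1{2n_g}\Big)\varepsilon^2r\ \text{ for }g=1,2\Big\}.$$

The next two lemmas hold for all small $\varepsilon$, simultaneously for all rates in (3). They are proved in Appendices B and C.

**Lemma 4.** A step maps $\mathcal C$ into itself, multiplies $r$ by a factor in $[1-\vartheta\delta,\;1-\vartheta\delta\mu/2]$, and strictly decreases $\xi^TM(\xi)\xi$.

**Lemma 5.** Let $0<\kappa<1$. For almost every $\xi_0\in\mathcal C$,
$$\phi(\xi_0):=\inf_{t\ge0}\;\min_i\frac{|p_{1,i}^T\xi_t^{(1)}|}{\kappa^tr_t}>0 .$$

*Proof of Theorem 3.* Take $\kappa=(1-2\vartheta\delta)/(1-\vartheta\delta)$, and let $\bar\xi_t$ be a trajectory in $\mathcal C$ with $\phi=\phi(\bar\xi_0)>0$. Choose $\Delta_0\in\mathcal D\otimes\mathbb R^3$ and $z_0$ with
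$$\|\Delta_0\|<\min(\phi r_0/2,\;r_*),\qquad\|z_0\|<r_* .$$
By Lemma 5 and Fubini's theorem, the weights $w^*+(\bar\xi_0+\Delta_0,z_0)$ obtained in this way have positive measure in $\mathbb R^{6k}$.

Put $D=I_k\otimes\operatorname{diag}(2,2,4)$, $\Delta_t=(I-\vartheta\delta D)^t\Delta_0$ and $z_t=(I-\vartheta M_z)^tz_0$. We claim that
$$w_t=w^*+(\bar\xi_t+\Delta_t,\;z_t).$$
These points lie in the ball, because $\|\bar\xi_t\|\le2r_t$. For $j<k$, Lemma 4 and $\|p_{1,i}\|\le2$ give
$$|p_{1,i}^T\Delta_t^j|\le2(1-2\vartheta\delta)^t\|\Delta_0\|<\phi\,\kappa^tr_t\le|p_{1,i}^T\bar\xi_t^{(1)}| .$$
Also $\Delta_t^k=0$. Adding $\Delta_t$ thus changes no activation, and $M(\bar\xi_t+\Delta_t)=M(\bar\xi_t)$.

On $\mathcal D\otimes\mathbb R^3$, the terms involving $F(\bar\xi_t)$, $G_k$ and $\mathbf 1\mathbf 1^T$ vanish. By Lemma 3, $M(\bar\xi_t)$ acts there as $\delta D$. The claim follows by induction, and
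$$2Nl(w_t)=\bar\xi_t^TM(\bar\xi_t)\bar\xi_t+\delta\,\Delta_t^TD\Delta_t+z_t^TM_zz_t .$$
The first term strictly decreases by Lemma 4, and the other two do not increase. Moreover $\bar\xi_t\to0$, $\Delta_t\to0$, and $z_t$ converges. This proves part 1.

Let $N\gamma$ be the least positive eigenvalue of $M_z$. Since $N\gamma=O(\varepsilon^2)<\delta\mu/2$, we have $\eta\gamma<1$, and all three terms are $O((1-\eta\gamma)^{2t})$. At rate $1/\alpha$ the distance to $w^*$ never increases, so (5) remains valid with $\vartheta=1/(N\alpha)$. The term in $z$ is then $\Omega((1-\gamma/\alpha)^{2t})$, unless $z_0$ is orthogonal to the eigenspace of $N\gamma$. Discarding this null set proves part 2. ∎

## V. Remarks

**Use in a search.** For regular data, no convergent rate lies above $(2kN+8)/\alpha$, so the rate $1/\alpha$ can usefully be doubled at most $\log_2(2kN+8)$ times. At any fixed $\eta\ge(4kN+12)/\alpha$, the probability bound of Theorem 1 at least halves with every epoch. The traces in Theorem 3 pass the monotonicity test of [1] for every number of epochs, so that test does not lower the order of the upper end.

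**Size of the effect.** The set of initial weights in Theorem 3 is small, and we claim only that it has positive probability under Gaussian initialization. The teacher also lies on many kinks. Theorem 2 shows that this is unavoidable: when the limit lies on no kink, the gain over $1/\alpha$ is at most 8.

**What remains open.** For large $N$, the bounds in Corollary 1 differ by a factor of about $2k$. The construction needs $k\ge3$. Theorems 1 and 2 use both conditions of Definition 1, so they do not cover raw Gaussian samples. Sigmoid networks and two hidden layers are not treated.

## VI. Concluding remarks

We determined the order of the largest factor by which a convergent learning rate can exceed the rate of Tholeti and Kalyani on regular data. For every fixed width $k\ge3$, that factor is linear in the number of samples. Hessian eigenvalues alone would place it at 8, and the whole difference comes from trajectories that converge to kinks of the loss.

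## Appendix A: Proof of Lemma 3

For $q\in\mathcal D$, we have $q_k=0$ and $\sum_jq_j=0$, so $Gq=\sum_{j<k}q_j(2e_j-\mathbf 1)=2q$. By symmetry, $G$ also preserves the plane $\mathcal S$.

If $q^TGq=0$, then $q_j=0$ for $j<k$, and then $q_k=0$. Hence $G$ is positive definite. The vector $q=(1,\dots,1,2-k)$ has $q^TGq=k-1<\|q\|^2$, so the least eigenvalue $\mu_0$ of $G$ lies in $(0,1)$.

The entries of $G\mathbf 1$ are $1+(k-2)(k-1)$ on group 1 and $(k-1)^2$ on group 2. These differ for $k\ge3$, so $\mathbf 1\in\mathcal S$ is not an eigenvector. Therefore $G$ has two distinct eigenvalues on $\mathcal S$, and $\mathbf 1$ has a nonzero component along both of their unit eigenvectors $q_0,q_1$. Let $q_0$ belong to $\mu_0$.

At $\nu=0$, the least eigenvalue of $K$ is $\mu_0$. It is simple, with eigenvector $q_0\otimes(1,0)$. For small $\nu>0$, the least eigenvalue $\mu$ remains simple and in $(0,1)$. Its eigenvector lies in $\mathcal S\otimes\mathbb R^2$, because $K$ has eigenvalues 2 and 4 on $\mathcal D\otimes\mathbb R^2$.

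Write this eigenvector as $p\otimes(1,0)+q\otimes(0,1)$, with $p\to q_0$ and $q\to0$ as $\nu\to0$. The eigenvalue equation gives
$$q/\nu=-\mathbf 1^T(p+q)\,(2G-\mu I)^{-1}\mathbf 1\;\longrightarrow\;-(\mathbf 1^Tq_0)\,(2G-\mu_0I)^{-1}\mathbf 1 .$$
The limit has a nonzero component along $q_1$. For small $\nu$, the matrix with columns $p,q$ therefore has rank two. Its rows are $v_1,\dots,v_1,v_2$. ∎

## Appendix B: Proof of Lemma 4

Put $X_g=u_g/(\varepsilon^2r)$. On $\mathcal C$, the definition of the dual basis gives
$$p_{g,i}^T\xi^{(g)}=\varepsilon^2r\,\big(X_g-\theta_{g,i}+O(\varepsilon)\big),\qquad p_{g,i}^T\xi^{(\bar g)}=-\varepsilon r+O(\varepsilon^2r). \tag{6}$$
The residuals of the plus and minus inputs of the pair $(g,i)$ are $\sqrt{\varepsilon/k_{\bar g}}$ times, respectively,
$$k_{\bar g}\,p_{g,i}^T\xi^{(\bar g)}+k_g\,s(p_{g,i}^T\xi^{(g)})\qquad\text{and}\qquad k_g\,s(-p_{g,i}^T\xi^{(g)}). \tag{7}$$

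**Invariance.** Take $\vartheta=1$ first. By (6) and (7), this pair moves each neuron of group $\bar g$ by $\varepsilon^2r\,(1,0,0)+O(\varepsilon^3r)$. It moves each neuron of group $g$ by $\varepsilon^2r\,s'(p_{g,i}^T\xi^{(g)})\,(1,0,0)+O(\varepsilon^3r)$.

Let $R_g=\sum_is'(p_{g,i}^T\xi^{(g)})$, and let $\mu_2>\mu$ be the second least eigenvalue of $K$. The new coordinates satisfy
$$r'=\big(1-\delta\mu+O(\varepsilon^3)\big)r,\qquad\|\omega'\|\le\big(1-\delta\mu_2+O(\varepsilon)\big)\varepsilon^2r,$$
$$X_g'=-n_gX_g+n_{\bar g}+R_g+O(\delta).$$
Since $\varepsilon=\delta^2$, the first line gives $0<r'<r$ and $\|\omega'\|\le\varepsilon^2r'$.

Put $Y_g=n_g(X_g-c_g+\frac12)$, which lies in $[-\frac12,\,n_g+\frac12]$. By (6), the $i$th term of $R_g$ is 1 when $Y_g$ exceeds $i-\frac12$ by more than $O(\varepsilon)$, and is 0 when $Y_g$ falls short by more than $O(\varepsilon)$. It always lies in $[0,1]$. Hence $|R_g-Y_g|\le\frac12+O(\varepsilon)$.

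The choice of $c_g$ gives $-n_gX_g+n_{\bar g}+Y_g=c_g$. Therefore
$$|X_g'-c_g|\le\tfrac12+O(\delta)<\tfrac12+\tfrac1{2n_g}.$$
This proves invariance for $\vartheta=1$. A step with $\vartheta<1$ is a convex combination of the current point and its image for $\vartheta=1$, so it also stays in $\mathcal C$.

**Decrease.** A step multiplies $r$ by $1-\vartheta(\delta\mu+O(\varepsilon^3))$, which lies in the stated range because $0<\mu<1$. By (6) and (7), the squared residuals of the fans sum to $O(\varepsilon^3r^2)$. Thus, on $\mathcal C$,
$$\xi^TM(\xi)\xi=\big(\delta\mu+O(\varepsilon^3)\big)r^2 .$$
A step multiplies this quantity by at most $(1-\vartheta\delta\mu/2)^2\big(1+O(\varepsilon^3/\delta)\big)$. This is less than 1, since (4) gives $\vartheta\ge1/(kh)$. ∎

## Appendix C: Proof of Lemma 5

We work in $\mathcal S\otimes\mathbb R^3$.

**An expanding cone.** Let $e$ be the unit vector with equal positive first coordinates on group 1 and all other entries zero. Every matrix $I-\vartheta M(\xi)$ is within $O(\delta)$ of $I-\vartheta h(G_k\oplus0)$.

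This symmetric matrix has eigenvalue $-\Lambda$ on $e$, where $\Lambda=\vartheta h(k-1)-1\ge\frac{13}3-O(\delta)$ by (4). Its other eigenvalues are $1-\vartheta h$ and 1. Since $k\ge3$, both have modulus at most $\Lambda/2$. Hence every $I-\vartheta M(\xi)$ preserves
$$\mathcal K=\{x:\|x-(e^Tx)e\|\le|e^Tx|\}$$
and multiplies $|e^Tx|$ by at least 4 on $\mathcal K$.

Take a segment in $\mathcal C$ parallel to $e$, parametrized by $\tau\in(0,1)$. Let $\mathcal P_0=\{(0,1)\}$. Obtain $\mathcal P_{t+1}$ by cutting each $J\in\mathcal P_t$ at the isolated zeros of the functions $p_{g,i}^T\xi_t^{(g)}(\tau)$.

On $J\in\mathcal P_t$, the map $\xi_t$ is affine, with slope $\dot\xi_t\in\mathcal K$. Put
$$q_J=|e^T\dot\xi_t|,\qquad r_J=\sup_Jr_t,\qquad Z_t=\sum_{J\in\mathcal P_t}\frac{r_J}{q_J}.$$
Because the slope lies in $\mathcal K$, the variation of $r_t$ on $J$ is at most that of $e^T\xi_t$. On $\mathcal C$ the latter is $O(\varepsilon^2r_J)$. Thus $r_t\ge r_J/2$ throughout $J$.

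**The sums $Z_t$ are bounded.** From here on, $C$ denotes constants that may depend on the data, the rate, $\kappa$ and the segment, but not on $t$ or $J$. For $i\ne i'$, on $\mathcal C$,
$$|(p_{g,i}-p_{g,i'})^T\xi^{(g)}|=\varepsilon^2|\theta_{g,i}-\theta_{g,i'}|\,|r+\tilde v_g^T\omega_g|\ge\frac{\varepsilon^2r}{2n_g}.$$
Each function $p_{g,i}^T\xi_t^{(g)}$ has slope at most $Cq_J$ in modulus on $J$. Cuts made by the same fan are therefore at least $r_J/(Cq_J)$ apart. With two fans, $J$ is cut into at most $3+C|J|q_J/r_J$ pieces.

Each piece $J'$ has $r_{J'}\le r_J$ and $q_{J'}\ge4q_J$. Summing over $J$ gives
$$Z_{t+1}\le\tfrac34Z_t+C ,$$
so $\sup_tZ_t<\infty$.

**Close approaches are rare.** On $J$, the slope of $p_{1,i}^T\xi_t^{(1)}$ has modulus $\big((k-1)^{-1/2}+O(\varepsilon)\big)q_J$. For $b>0$, the parameters at which
$$\min_i|p_{1,i}^T\xi_t^{(1)}|\le b\,\kappa^tr_t$$
therefore have measure at most $Cb\,\kappa^tZ_t$. Summing over $t$ shows that $\{\phi<b\}$ has measure at most $Cb$ on the segment. Letting $b\to0$ and applying Fubini's theorem over segments parallel to $e$ completes the proof. ∎
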